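# The Approximability of Self-Representation Based Exemplar Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** You, Li, Robinson and Vidal proposed to summarize a dataset by $k$ exemplars that represent every data point with coefficients of small $\ell_1$ norm. We determine how closely their model can be solved in polynomial time. Let the data consist of $N$ points of rank $d$, and let OPT be the optimal cost. For every integer $h\ge1$, we select $O(hk\,d^{1/h}\log N)$ exemplars of cost at most $2(2\,\mathrm{OPT})^h$. Conversely, unless NP has randomized quasi-polynomial time algorithms, no efficient method reaches cost $O(\mathrm{OPT}^{h+1-\varepsilon})$ with $k\,d^{1/h-\varepsilon}$ exemplars. The best exponent attainable with oversampling $d^\gamma\log N$, for $0<\gamma<1$, is therefore exactly $\lceil1/\gamma\rceil$. In a union of independent subspaces, $d$ can be replaced by the largest subspace dimension. For the regularized model the guarantee is free of dimension. Farthest first search, in contrast, can require exponentially many exemplars.

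## 1 Introduction

A large unlabeled dataset is often replaced by a few of its members before it is clustered or annotated. When the data lie near low-dimensional subspaces, these members should generate the remaining points linearly. The coefficients should also be small, since they determine how much noise in the exemplars is amplified.

You, Li, Robinson and Vidal [1] turned this requirement into an optimization problem. For unit vectors $\mathcal X=\{x_1,\dots,x_N\}$, a subset $\mathcal X_0$ and $\lambda\in(1,\infty]$, put

$$f_\lambda(x,\mathcal X_0)=\min_c\ \|c\|_1+\tfrac\lambda2\Big\|x-\sum_{x_i\in\mathcal X_0}c_ix_i\Big\|_2^2 .$$

For $\lambda=\infty$ the representation must be exact. Their model is

$$\mathrm{OPT}_\lambda(k)=\min_{|\mathcal X_0|\le k}F_\lambda(\mathcal X_0),\qquad F_\lambda(\mathcal X_0)=\max_{x\in\mathcal X}f_\lambda(x,\mathcal X_0).\tag{1}$$

They attack (1) by farthest first search (FFS), which repeatedly adds the point of largest cost, and they prove that FFS finds a basis of each subspace in an independent union. FFS is patterned on the classical 2-approximation for $k$-centers, but [1] does not compare its cost with the optimum. *In this paper, we ask how well (1) can be solved by any efficient algorithm.*

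### 1.1 Paper contributions

The cost $F_\infty(\mathcal X_0)$ is the least factor by which $\mathrm{conv}(\pm\mathcal X_0)$ must be dilated to contain the data. Dilations multiply, so $\log F_\infty$ plays the role of the radius in $k$-centers, and the analogue of an approximation ratio is an exponent of $\mathrm{OPT}=\mathrm{OPT}_\infty(k)$. Our main result identifies this exponent. Inputs are rational throughout.

**Theorem 1.** *Fix an integer $h\ge1$ and $\varepsilon\in(0,1/h)$. Consider datasets of $N$ unit vectors of rank $d$, and budgets $k\ge d$.*

*(a) A randomized polynomial-time algorithm returns $O(k\,d^{1/h}\log N)$ exemplars of cost $F_\infty\le2(2\,\mathrm{OPT})^h$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$, no randomized polynomial-time algorithm returns $O(k\,d^{1/h-\varepsilon}\log N)$ exemplars of cost $F_\infty=O(\mathrm{OPT}^{h+1-\varepsilon})$.*

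*Consequently, under the same assumption, for each $\gamma\in(0,1)$ the least exponent of OPT attainable with $O(k\,d^\gamma\log N)$ exemplars is exactly $\lceil1/\gamma\rceil$.*

The trade-off is a staircase. Up to logarithms, oversampling by $d$ gives the first power of OPT, oversampling by $\sqrt d$ gives the second, and no power of $d$ in between improves on the second. In addition:

- We show that in a union of independent subspaces only the largest subspace dimension matters. The class sizes enter only through $\log N$ (Theorem 2).
- For finite $\lambda$ we give a guarantee in which the dimension does not appear (Theorem 3), and we show that its power of $\lambda$ is optimal.
- We show that FFS has no comparable guarantee (Proposition 1).

The algorithm uses the fact that the candidate exemplars are themselves data points. The error left by sampling is a combination of data points, so it can be represented and sampled again.

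### 1.2 Related work

**Comparison with the best subset.** The closest earlier result is Clarkson's algorithm for polytope approximation [2]; see also [3]. Applied to (1) with $\lambda=\infty$, it attains cost OPT with $O(kd\log k)$ exemplars. Theorem 1(b) with $h=1$ shows that its factor $d$ cannot be replaced by $d^{1-\varepsilon}$. Blum, Har-Peled and Raichel [4] obtain dimension-free bounds for the Hausdorff error, which does not control the dilation. Exact polytope approximation is NP-hard already in three dimensions [5].

When the data are the vectors $(e_u-e_v)/\sqrt2$ for the edges of a graph, $F_\infty$ is the stretch of a subgraph. The hardness of graph spanners [6] therefore excludes some subpolynomial oversampling factors. We are not aware of earlier bounds of either kind in Theorem 1 for $h\ge2$, or of a polynomial lower bound for $h=1$.

**Bounds valid for every dataset.** Volumetric spanners [7], [8] give cost $\sqrt{3d}$ with $3d$ exemplars. Smaller costs are obtained in [9], [10], and by a greedy construction in [11]. Constant cost needs exponentially many exemplars in the worst case, and these results do not adapt to datasets that have a small good subset.

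**Techniques.** Our relaxation is a variant of the row-sparse programs of [12], [13]. A single round of sampling is Maurey's empirical method [14], and correcting an error with fresh samples recalls the golfing scheme [15]. The layers in our lower bound are in the spirit of the hardness of asymmetric $k$-centers [16]. We use the expanders of [17], their additive form [18], and their restricted isometry property in $\ell_1$ [19].

We also need a stable form of the hardness of sparse linear systems, a subject studied in [20], [21]. The form we need is proved in the Appendix. Decoding a small solution into a short list of witnesses is an idea found in [22] and in the closest vector reduction of [23].

## 2 Exemplar Selection by Repeated Sampling

We first record two properties of the cost and use them to test FFS. We then state our algorithm.

### 2.1 Two properties of the cost

**Lemma 1.** *If $|\langle y,x'\rangle|\le1$ for all $x'\in\mathcal X_0$, then $f_\lambda(x,\mathcal X_0)\ge\langle y,x\rangle-\|y\|_2^2/(2\lambda)$.*

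*Proof.* If $x=\sum c_ix_i+e$ with $x_i\in\mathcal X_0$, then $\langle y,x\rangle\le\|c\|_1+\langle y,e\rangle$. For finite $\lambda$, the last term is at most $\frac\lambda2\|e\|_2^2+\|y\|_2^2/(2\lambda)$. For $\lambda=\infty$ it vanishes. ∎

The next lemma lets us build examples without normalizing them. For a vector $z$ with $\|z\|_2\le1/\omega$, define

$$\alpha_z=\frac1{1+\omega^2\|z\|_2^2}\in[\tfrac12,1],\qquad \hat z=(2\alpha_z\omega z,\ 2\alpha_z-1).$$

This is a unit vector with one additional coordinate. It is rational if $z$ and $\omega$ are.

**Lemma 2.** *(i) If $0\in\mathcal Z_0$, then $f_\infty(\hat z,\hat{\mathcal Z}_0)\le2f_\infty(z,\mathcal Z_0)+1$.*

*(ii) The vector $\tilde y=(y/(2\omega),0)$ satisfies $\langle\tilde y,\hat z\rangle=\alpha_z\langle y,z\rangle$.*

*Proof.* For $z'\in\mathcal Z_0$ we have $(\omega z',0)=(\hat z'-(2\alpha_{z'}-1)\hat0)/(2\alpha_{z'})$, a representation of $\ell_1$ norm one. Since $\hat z=2\alpha_z(\omega z,0)+(2\alpha_z-1)\hat0$, part (i) follows. Part (ii) is immediate. ∎

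### 2.2 A difficult dataset for FFS

**Proposition 1.** *For every $d$ and $t>1$ there is a set of unit vectors in $\mathbb R^{d+1}$ with $\mathrm{OPT}_\infty(d+1)\le17$ and the following property. For a suitable starting point and breaking of ties, the first $M=\lfloor e^{d/(256t^2)}\rfloor$ exemplars of FFS with $\lambda=\infty$ have cost at least $4t$.*

*Proof.* By Hoeffding's inequality and a union bound, there are $M$ vectors $\sigma\in\{\pm1\}^d$ whose pairwise inner products have absolute value at most $d/(8t)$. Take the points $0$, $e_i$, $e_i/t$ and $8\sigma/d$, and normalize them with $\omega=1/8$. By Lemma 2(i), the exemplars $0,e_1,\dots,e_d$ have cost at most 17.

FFS may begin with $0,e_1/t,\dots,e_d/t$, since each of the latter has infinite cost when it is chosen. Afterwards every $e_i$ has cost at most $2t+1$. As long as no $e_i$ has been chosen, Lemmas 1 and 2(ii) with $y=t\sigma$ show that an unselected point $8\sigma/d$ has cost at least $4t$. Hence FFS selects all $M$ such points before any $e_i$. ∎

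### 2.3 A relaxation and its rounding

Let $X$ be the matrix with columns $x_j$. We minimize $\tau\ge1$ over $C=[c_1,\dots,c_N]\in\mathbb R^{N\times N}$ and $w\in\mathbb R^N$, subject to

$$\|c_j\|_1+\tfrac\lambda2\|x_j-Xc_j\|_2^2\le\tau,\qquad|c_{ij}|\le w_i,\qquad\sum_iw_i\le k\tau.\tag{2}$$

For $\lambda=\infty$, the first constraint means $Xc_j=x_j$ and $\|c_j\|_1\le\tau$.

An optimal subset in (1) gives a feasible point with $\tau=\max\{1,\mathrm{OPT}_\lambda(k)\}$: take $w_i=\tau$ on the subset and $w_i=0$ elsewhere. For $\lambda=\infty$, (2) is a linear program and $\mathrm{OPT}_\infty(k)\ge1$, so we obtain $\tau\le\mathrm{OPT}_\infty(k)$. For finite $\lambda$, it is a convex program and $\mathrm{OPT}_\lambda(k)\ge1/2$ by [1, Lemma 2]. An approximate solution then gives $\tau\le3\,\mathrm{OPT}_\lambda(k)$.

For $\lambda=\infty$ we need two further ingredients.

The first is a splitting of the data into *blocks*. Choose a basis from $\mathcal X$, join every other point to the basis vectors that appear in its expansion, and take connected components. The blocks span independent subspaces.

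The second is [8, Theorem 3.6]. From any finite set of rank $r$, one can select in polynomial time at most $3r$ vectors that represent each vector of the set with coefficients of $\ell_2$ norm at most one. Such a subset is called a volumetric spanner.

**Algorithm 1 (repeated sampling).** *Input:* $\mathcal X$, $k$, $\lambda$ and $h$.

1. Solve (2).
2. If $\lambda=\infty$, let $\mathcal B$ be the union of volumetric spanners of the blocks, and set $\beta=\lceil(3d_0)^{1/h}\rceil$, where $d_0$ is the largest rank of a block. Otherwise set $\mathcal B=\emptyset$ and $\beta=\lceil\tau\lambda^{1/h}\rceil$.
3. Let $T=\lceil\log_2(10N)\rceil$. Draw $hT$ independent subsets of $\mathcal X$, each containing $x_i$ independently with probability $p_i=\min\{1,\beta w_i/\tau\}$.

*Output:* the union $\mathcal X_0$ of $\mathcal B$ and these subsets.

## 3 Theoretical Analysis

In Section 3.1 we construct a representation of a data point from $h$ of the sampled subsets. Sections 3.2 and 3.3 bound its cost for infinite and finite $\lambda$.

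### 3.1 Recursive correction of the sampling error

Fix $x_j$ and $h$ of the subsets. For the $t$-th subset, let $\Xi_t$ be the diagonal matrix whose $i$-th entry is $1/p_i$ if $x_i$ was drawn and $0$ otherwise. A row of $C$ with $p_i=0$ vanishes, so $\mathbb E\,\Xi_tC=C$. Define

$$r_0=e_j,\qquad r_t=(I-\Xi_t)Cr_{t-1},\qquad a=\sum_{t=1}^h\Xi_tCr_{t-1}.$$

The vector $a$ is supported on sampled points. With $E=X-XC$ we have

$$Xr_{t-1}=X\Xi_tCr_{t-1}+Xr_t+Er_{t-1}.$$

Summing over $t$ gives

$$x_j=Xa+Xr_h+\sum_{t=0}^{h-1}Er_t.\tag{3}$$

The $\ell_1$ norm of $r_t$ may grow. Its images in Euclidean space nevertheless gain a factor $\beta^{-1/2}$ in every round.

**Lemma 3.** *(i) $\mathbb E\|a\|_1\le(2^h-1)\tau^h$.*

*(ii) For every fixed matrix $Y=[y_1,\dots,y_N]$ and every Euclidean norm on its column space,*

$$\mathbb E\|Yr_t\|^2\le(\tau^2/\beta)^t\max_i\|y_i\|^2 .$$

*Proof.* Given the earlier rounds, $\|\Xi_tCr_{t-1}\|_1$ has expectation $\|Cr_{t-1}\|_1\le\tau\|r_{t-1}\|_1$. Hence $\mathbb E\|r_t\|_1\le(2\tau)^t$ and $\mathbb E\|a\|_1\le\sum_{t=1}^h2^{t-1}\tau^t$. This proves (i), since $\tau\ge1$.

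For (ii), write $Q_t=(I-\Xi_t)C$. Let $Y'$ be a random matrix independent of $\Xi_t$, with columns $y_i'$. For any index $l$, the entries of $Q_te_l$ are independent and centered. Therefore

$$\mathbb E\|Y'Q_te_l\|^2=\sum_{i:\,0<p_i<1}\Big(\frac1{p_i}-1\Big)c_{il}^2\,\mathbb E\|y_i'\|^2\le\frac{\tau^2}\beta\max_i\mathbb E\|y_i'\|^2 .$$

Here we used $|c_{il}|/p_i\le\tau/\beta$ and $\|c_l\|_1\le\tau$. So multiplying on the right by a fresh $Q_t$ multiplies the largest mean square column norm by at most $\tau^2/\beta$. Now $Yr_t=YQ_tQ_{t-1}\cdots Q_1e_j$, and we apply this to the factors from left to right. ∎

### 3.2 Exemplars from a union of subspaces

Every dataset lies in one subspace whose dimension is its rank, so the next theorem contains Theorem 1(a). The subspaces are not given to the algorithm.

**Theorem 2.** *Let $\lambda=\infty$ and $k\ge\operatorname{rank}X$. Suppose that $\mathcal X$ lies in a union of independent subspaces of dimension at most $d$. With probability at least $4/5$, Algorithm 1 returns*

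$$|\mathcal X_0|=O(hk\,d^{1/h}\log N),\qquad F_\infty(\mathcal X_0)\le2\,\big(2\,\mathrm{OPT}_\infty(k)\big)^h .$$

*Proof.* By independence each block lies in one subspace, so $d_0\le d$. Setting $c_{ij}=0$ whenever $x_i$ and $x_j$ belong to different blocks preserves (2) and does not affect the sampling. We analyze this modified $C$. Then $E=0$, and $Xr_h$ lies in the span of the block of $x_j$.

On that span, let $\|v\|_{\mathcal B}$ be the least $\ell_2$ norm of a representation of $v$ by the spanner of the block. This is a Euclidean norm. It is at most one on the points of the block, and $f_\infty(v,\mathcal B)\le\sqrt{3d_0}\,\|v\|_{\mathcal B}$. By (3) and Lemma 3, the cost of $x_j$ with respect to $\mathcal B$ and the $h$ subsets has expectation at most

$$(2^h-1)\tau^h+\sqrt{3d_0}\,(\tau^2/\beta)^{h/2}\le(2\tau)^h .$$

It exceeds $2(2\tau)^h$ with probability at most $1/2$. The algorithm draws $T$ independent groups of $h$ subsets. The probability that all groups fail for some data point is at most $N2^{-T}\le1/10$.

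Each subset has expected size at most $\beta k$, and $|\mathcal B|\le3k$. By Markov's inequality, $|\mathcal X_0|\le10hT\beta k+3k$ with probability at least $9/10$. ∎

The output spans the data. By [1, Lemma 4], all optimal representations are subspace-preserving. The clustering and classification guarantees [1, Theorems 4 and 5] therefore hold for these exemplars, with the same proofs.

For the dataset in Proposition 1, Theorem 2 gives constant cost with $d^{2+o(1)}$ or fewer exemplars, up to the factor $d^{1/h}$. FFS can still have cost $d^{1/4}$ after $e^{\Omega(\sqrt d)}$ steps.

### 3.3 Finite values of $\lambda$

The next result makes no assumption on the data, so it also covers noisy and intersecting subspaces.

**Theorem 3.** *Let $\lambda<\infty$, and let $\tau\le3\,\mathrm{OPT}_\lambda(k)$ be the value found in step 1. With probability at least $4/5$, Algorithm 1 returns*

$$|\mathcal X_0|=O(hk\,\tau\lambda^{1/h}\log N),\qquad F_\lambda(\mathcal X_0)\le4(2\tau)^h .$$

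*Proof.* For $t\ge1$, the vector $r_t$ is centered given the earlier rounds. Hence the terms $Er_0,\dots,Er_{h-1},Xr_h$ in (3) are orthogonal in expectation. By (2), each column of $E$ has squared norm at most $2\tau/\lambda$. Since $\tau^2/\beta\le\tau\lambda^{-1/h}$, Lemma 3(ii) gives

$$\tfrac\lambda2\,\mathbb E\|x_j-Xa\|_2^2\le\tau\sum_{t=0}^{h-1}(\tau^2/\beta)^t+\tfrac\lambda2(\tau^2/\beta)^h\le(h+\tfrac12)\tau^h .$$

Together with Lemma 3(i), this bounds the expected cost of $x_j$ by $2(2\tau)^h$. We conclude as in Theorem 2. ∎

## 4 Optimality of the Trade-off

We now prove Theorem 1(b). The hard dataset has $h$ layers of linear systems that encode a formula. If the formula is unsatisfiable, we pass a certificate for Lemma 1 through the layers. Each layer contributes almost a factor OPT to the cost and multiplies the support of the certificate by roughly the oversampling factor. The support has to fit in $d$ coordinates, which produces the threshold $d^{1/h}$.

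### 4.1 Lossless expanders

Consider a bipartite graph with left side $U$, right side $V$, left degree $q$ and neighborhoods $\Gamma(\cdot)$. We call it a *$(K,\delta)$-expander* if $\delta\le1/8$, the number $\delta q$ is a positive integer, and $|\Gamma(W)|\ge(1-\delta)q|W|$ for all $W\subseteq U$ with $|W|\le K$. Define $R:\mathbb R^U\to\mathbb R^V$ by $Re_u=q^{-1}\mathbf 1_{\Gamma(u)}$.

We use the graphs of Guruswami, Umans and Vadhan [17, Theorem 3.3]. Let $q$ and $b$ be powers of two. Identify $U=\mathbb F_q^\ell$ with the polynomials of degree less than $\ell$, and fix an irreducible polynomial $\pi$ of degree $\ell$. For $p\in\mathbb F_q$ put

$$H_p(u)=\big((u^{b^i}\bmod\pi)(p)\big)_{i=0}^{m-1}\in\mathbb F_q^m,\qquad\Gamma(u)=\{(p,H_p(u)):p\in\mathbb F_q\}.\tag{4}$$

Their theorem states that $|\Gamma(W)|\ge(q-(\ell-1)(b-1)m)|W|$ whenever $|W|\le b^m$. Thus (4) is a $(b^m,\delta)$-expander with $|V|=q^{m+1}$, provided that $\delta\le1/8$ and $\delta q\ge\ell bm$ is an integer. Each $H_p$ is additive, because $b$ is a power of the characteristic.

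**Lemma 4.** *In a $(K,\delta)$-expander the following hold.*

*(i) For $W\subseteq U$ with $|W|\le K$, there is a linear map $G:\mathbb R^V\to\mathbb R^W$ with $\|G\|_{1\to1}\le2$ and $GR\mu=\mu$ on $\mathbb R^W$. In particular, $\|R\mu\|_1\ge\frac12\|\mu\|_1$ on $\mathbb R^W$.*

*(ii) For $Z\subseteq V$ with $|Z|\le K$, there is $W\subseteq U$ with $|W|\le|Z|$ such that every $u\notin W$ has at most $2\delta q$ neighbors in $Z\cup\Gamma(W)$.*

*(iii) Let $g\in\mathbb R^U$ have support $S$ with $|S|\le K/(2q)$. Suppose that each $u\in S$ has at most $2\delta q$ neighbors in a set $B\subseteq V$. Then some $y$ supported on $\Gamma(S)\setminus B$ satisfies*

$$\|y\|_\infty\le\|g\|_\infty,\qquad\|R^\top y-g\|_\infty\le4\delta\|g\|_\infty .$$

*Proof.* By Hall's theorem, any set of at most $K$ left vertices has pairwise disjoint sets $\Gamma'(u)\subseteq\Gamma(u)$ of size $(1-\delta)q$.

(i) Let $(G'\nu)(u)=\sum_{v\in\Gamma'(u)}\nu(v)$ for $u\in W$. Then $\|G'\|_{1\to1}\le1$, and $\|G'Re_u-e_u\|_1\le2\delta$ for $u\in W$. So $G'R$ is invertible on $\mathbb R^W$, and its inverse has norm at most 2. Take $G=(G'R)^{-1}G'$.

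(ii) Start from $W=\emptyset$ and add a violating vertex for as long as one exists. After $j$ additions, with $1\le j\le K$,

$$(1-\delta)qj\le|Z\cup\Gamma(W)|<|Z|+(1-2\delta)qj .$$

Hence $j\le\delta qj<|Z|$, and the process stops with $|W|\le|Z|$.

(iii) Apply (ii) to $Z=\Gamma(S)$. Then $|S\cup W|\le K$, so we may choose the sets $\Gamma'(u)$ for $S\cup W$. Put $y=g(u)$ on $\Gamma'(u)\setminus B$ for each $u\in S$, and $y=0$ elsewhere. Relative to $\|g\|_\infty$, the error at $u$ is at most $2\delta+2\delta$ for $u\in S$, at most $\delta$ for $u\in W\setminus S$, and at most $2\delta$ otherwise. ∎

### 4.2 A layered dataset

The building block is the following linear system, which we construct in the Appendix. By repeating clauses, we may assume that the number $n$ of clauses of a 3CNF formula is a large power of two.

**Lemma 5.** *Fix an integer $a\ge1$. Put $s=n^{9\log_2n}$ and $L=s^a$. From a 3CNF formula with $n$ clauses one can compute, in time $s^{O(a)}$, a matrix $A$ with entries in $\{0,\pm1\}$, rows indexed by $0,\dots,\rho$, and at most $s$ nonzero entries per column, such that:*

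*(i) if the formula is satisfiable, then $e_0$ is a sum of at most $s$ columns;*

*(ii) otherwise $\|A\xi-e_0\|_1\ge1/s$ for every real vector $\xi$ with at most $L$ nonzero entries.*

We use (ii) in dual form. For every set of at most $L$ columns there is a vector $z$ orthogonal to them with

$$z(0)=1,\qquad\|z\|_\infty\le s,\qquad|\operatorname{supp}z\setminus\{0\}|\le sL.\tag{5}$$

The first two properties follow from the duality of $\ell_1$ and $\ell_\infty$. For the third, set $z$ to zero on the rows other than 0 in which all these columns vanish.

**Theorem 4.** *Fix $h\ge1$ and $\varepsilon\in(0,1/h)$. In deterministic time $n^{O(\log n)}$, a 3CNF formula can be mapped to a set of $N=d^{O(1)}$ rational unit vectors in $\mathbb R^d$, a budget $k\ge d$, and a number $\tau\in[n,d^\varepsilon]$, such that for every $\lambda\in[d^{1+\varepsilon},\infty]$:*

*(i) if the formula is satisfiable, then $\mathrm{OPT}_\lambda(k)\le\tau$;*

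*(ii) otherwise every set of at most $k\,d^{1/h-\varepsilon}$ exemplars has $F_\lambda>\tau^{h+1-\varepsilon}$.*

*Proof.* **Parameters.** Let $t\ge h+3$ be an integer that will be chosen large in terms of $h$ and $\varepsilon$. Put

$$\theta=s^t,\qquad b=\theta^t,\qquad L=b^t,\qquad\Lambda=\theta^{h+1}/s^h,$$

$$q=b\,\theta^{h+2},\qquad\delta=\frac1{4s\Lambda},\qquad m=h(t+2)+2,\qquad K=b^m .$$

Take $A$ from Lemma 5 with $a=t^3$, adding zero rows if necessary so that $\rho\ge2L$.

Use the graph (4) with $|V|=q^{m+1}$, and with a constant $\ell$ such that $q^\ell\ge\rho|V|$. For large $n$ we have $\delta q=b\theta s^{h-1}/4\ge\ell bm$, so it is a $(K,\delta)$-expander. Keep $\rho|V|$ of its left vertices and label them by $U=V\times\{1,\dots,\rho\}$. Since $2qs\le b^2$,

$$(qsL)^h\le K/(2q).\tag{6}$$

**The data.** Take the direct sum of $h+1$ copies of $\mathbb R^V$, and write $e^i_v$ for the standard basis of the $i$-th copy. For $u\in U$ let

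$$\bar e^{\,i}_u=\frac\theta q\sum_{v\in\Gamma(u)}e^i_v .$$

Before normalization, the data are the origin and the following points:

- the *top points* $\bar e^{\,1}_u$, for $u\in U$;
- for $1\le i\le h$ and $v\in V$, the *group* $(i,v)$, which has one point for each column $j$ of $A$:
$$x_{i,v,j}=A_{0j}\,e^i_v+\sum_{r=1}^\rho A_{rj}\,\bar e^{\,i+1}_{(v,r)};$$
- the *bottom points* $e^{h+1}_v$, for $v\in V$.

If a vector occurs under several names, a selected copy is counted under one of them. Every point has $\ell_1$ norm at most $\theta s$. We normalize as in Section 2.1 with $\omega=1/(\theta s)$, and set

$$d=(h+1)|V|+1,\qquad k=(hs+1)|V|+1,\qquad\tau=3\theta s^2 .$$

**Satisfiable formulas.** Select the origin, the bottom points, and in each group the at most $s$ columns from Lemma 5(i). The selected points of group $(i,v)$ sum to $e^i_v$. So every basis vector has cost at most $s$, and every data point has cost at most $\theta s^2$. By Lemma 2(i), the normalized data satisfy $F_\lambda\le F_\infty\le\tau$.

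**Unsatisfiable formulas.** Consider any selection of at most $KL$ points. We show that its cost is at least $\Lambda/8$ whenever $\lambda\ge d\Lambda s^2$.

Call a group *heavy* if more than $L$ of its points are selected. At most $K$ groups are heavy. We first mark the coordinates that the certificate must avoid. Let $B_{h+1}=\emptyset$. Given $B_i\subseteq V$, let $U_i$ be the set of left vertices with more than $2\delta q$ neighbors in $B_i$. For $i=h,\dots,1$ put

$$B_i=\{v:\ (i,v)\text{ is heavy, or }(v,r)\in U_{i+1}\text{ for some }r\}.$$

Lemma 4(ii) gives $|U_i|\le|B_i|$ whenever $|B_i|\le K$. By downward induction, both $|B_i|$ and $|U_i|$ are at most the number of heavy groups in layers $i,\dots,h$. Since $|U|\ge2KL>KL+K$, there is $u_*\notin U_1$ whose top point is not selected.

For $i\le h$ and $v\notin B_i$, let $z_{i,v}$ be the vector (5) for the selected columns of group $(i,v)$. For $v\in B_i$ let $z_{i,v}=0$. Start from $g_1=\Lambda e_{u_*}\in\mathbb R^U$. Given $g_i$, obtain $y_i\in\mathbb R^V$ by applying Lemma 4(iii) to $g_i/\theta$ and $B_i$. For $i\le h$, continue with

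$$g_{i+1}(v,r)=y_i(v)\,z_{i,v}(r).$$

The lemma applies at every step. Indeed, $y_i$ vanishes on $B_i$, so the support of $g_{i+1}$ avoids $U_{i+1}$. By (5), that support has at most $(qsL)^i$ elements, which is allowed by (6).

We also have $\|g_{i+1}\|_\infty\le(s/\theta)\|g_i\|_\infty$. Hence $y=(y_1,\dots,y_{h+1})$ satisfies

$$\|y\|_\infty\le\Lambda/\theta,\qquad\|y_{h+1}\|_\infty\le1,\qquad|\langle y,\bar e^{\,i}_u\rangle-g_i(u)|\le4\delta\Lambda=1/s\tag{7}$$

for all $i$ and $u$.

By (7), $y$ has absolute value at most one on the bottom points and on the selected top points. For a selected point $x_{i,v,j}$, we have

$$A_{0j}\,y_i(v)+\sum_{r=1}^\rho A_{rj}\,g_{i+1}(v,r)=y_i(v)\sum_{r=0}^\rho A_{rj}\,z_{i,v}(r)=0 .$$

The column has at most $s$ nonzero entries, so (7) gives $|\langle y,x_{i,v,j}\rangle|\le1$. On the other hand, $\langle y,\bar e^{\,1}_{u_*}\rangle\ge\Lambda/2$.

The vector $\tilde y$ of Lemma 2(ii) has $\|\tilde y\|_2^2\le d\Lambda^2s^2/4$. For $\lambda\ge d\Lambda s^2$, Lemma 1 now yields $F_\lambda\ge\Lambda/4-\Lambda/8=\Lambda/8$.

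**Choice of $t$.** In this paragraph $O(1)$ depends only on $h$. We have $q=b^{1+(h+2)/t}$ and $m=ht+O(1)$. Therefore $\log_bd$ and $\log_bk$ both lie between $m$ and $m+O(1)$. For large $t$ it follows that

$$\log_b\big(k\,d^{1/h-\varepsilon}\big)\le m+t-\varepsilon ht+O(1)\le m+t=\log_b(KL).$$

Next, $\tau$ and $\Lambda s^2$ are both at most $b$, and $b\le d^\varepsilon$ for large $t$. Finally,

$$\Lambda/\tau^{h+1-\varepsilon}\ge3^{-h-1}s^{\varepsilon t-3h-2},$$

which exceeds 8 for large $t$ and $n$. With $t$ fixed, both $N$ and the running time are $s^{O_{h,\varepsilon}(1)}$, and $d\ge s$. ∎

*Proof of Theorem 1.* Part (a) is contained in Theorem 2.

For (b), apply Theorem 4 with $\varepsilon/2$. For a satisfiable formula and large $n$, the supposed algorithm returns at most $kd^{1/h-\varepsilon/2}$ exemplars of cost at most $\tau^{h+1-\varepsilon/2}$. For an unsatisfiable formula no such set exists. Since $F_\infty$ can be evaluated by linear programming, this decides satisfiability.

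For the last assertion, use (a) with $h=\lceil1/\gamma\rceil$, and (b) with $h=\lceil1/\gamma\rceil-1$ and arbitrarily small $\varepsilon$. ∎

The same argument applies with $\lambda=\lceil d^{1+\varepsilon}\rceil$. Since $\tau\le d^\varepsilon$ in Theorem 4, the power $\lambda^{1/h}$ in Theorem 3 cannot be lowered, under the same assumption. This remains true if the number of exemplars may also grow with any fixed power of the optimal cost.

## 5 Conclusion

We determined the exponent of approximation for self-representation based exemplar selection at every oversampling factor $d^\gamma$ with $0<\gamma<1$. One convex program followed by independent sampling attains it, and a layered construction shows that no efficient method does better.

Three questions remain. The program (2) has $N^2$ variables, and we do not know whether the same guarantee is possible in time nearly linear in $N$. Because of the factor $2^h$, our bounds do not settle the regime in which OPT is close to one. Finally, our reduction takes quasi-polynomial time, so we have not derived the lower bound from $\mathrm P\ne\mathrm{NP}$ alone.

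## Appendix: Proof of Lemma 5

**A sum problem.** For each variable, pair every occurrence with the next one. Index the coordinates of $\mathbb F_2^{3n}$ by these pairs, leaving extra coordinates unused. A choice of truth values for the three occurrences in clause $i$ defines a vector, by adding each value to the coordinates of the pairs that contain its occurrence. Let $\Omega_i$ consist of the at most seven vectors arising from choices that satisfy the clause. The formula is satisfiable exactly when $0\in\Omega_1+\dots+\Omega_n$.

Use (4) with $\ell=3n$, $b=n$, $q=n^4$ and $m=18a\log_2n$. For large $n$, this is a $(K,1/8)$-expander with $K=L^2$. Write $\Sigma=\mathbb F_q^m$, so that $V=\mathbb F_q\times\Sigma$. We regard both $\mathbb F_2^{3n}$ and $\Sigma^2$ as subsets of $U=\mathbb F_q^{3n}$.

Place the clauses at the leaves of a complete binary tree. For a node $I$, let $\Omega_I$ be the sum of the sets $\Omega_i$ below it. The system will describe a partial sum in $\Omega_I$ by its neighborhood in the expander. To prevent cancellation between real coefficients, the description carries a tag in $\Sigma$ that hashes the tag of the parent together with information about the sibling.

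**The system.** The root has one *copy*. A copy $\phi$ of a node with children $I_0,I_1$ creates a copy $(\phi,\iota,p,r)$ of $I_\iota$ for each $\iota\in\{0,1\}$ and $p,r\in\mathbb F_q$. There are at most $2(2q^2)^{\log_2n}$ copies in total. The unknowns are:

- a scalar $\xi_*$;
- an array $\nu_\phi\in\mathbb R^{\Sigma\times V}$ for each copy;
- an array $M_\phi\in\mathbb R^{\Sigma\times V\times V}$ for each copy of an internal node;
- an array $\mu_\phi\in\mathbb R^{\Sigma\times\Omega_i}$ for each copy of a leaf $i$.

Row 0 is the equation $\xi_*=1$. The other equations are homogeneous:

$$\nu_\phi=\xi_*\,e_0\otimes\mathbf 1_{\Gamma(0)}\qquad\text{at the root},\tag{8}$$

$$\nu_\phi=\sum_{g,w}\mu_\phi(g,w)\,e_g\otimes\mathbf 1_{\Gamma(w)}\qquad\text{at a leaf},\tag{9}$$

and, at an internal node,

$$\nu_\phi\big(g,(p,u)\big)=\sum_{u_0+u_1=u}M_\phi\big(g,(p,u_0),(p,u_1)\big),\tag{10}$$

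$$\nu_{(\phi,0,p,r)}(g',v)=\sum_{(g,u):\,H_r(g,u)=g'}M_\phi\big(g,v,(p,u)\big).\tag{11}$$

We also impose (11) for $\iota=1$, with the two $V$-indices of $M_\phi$ exchanged.

All coefficients are $0$ or $\pm1$. Each unknown occurs in at most $2q+1\le s$ equations. Since $|\Sigma|=L^8$, the system has size $s^{O(a)}$.

**Proof of (i).** Choose $w_i\in\Omega_i$ with sum zero, and let $w_I$ be the partial sums. Give the root the tag $0$. If a copy $\phi$ of $I$ has tag $g_\phi$, give $(\phi,\iota,p,r)$ the tag $H_r(g_\phi,H_p(w_{I_{1-\iota}}))$. Set $\xi_*=1$ and

$$\nu_\phi=e_{g_\phi}\otimes\mathbf 1_{\Gamma(w_I)},\qquad M_\phi=e_{g_\phi}\otimes\mathbf 1_{\Gamma(w_{I_0})}\otimes\mathbf 1_{\Gamma(w_{I_1})},\qquad\mu_\phi=e_{g_\phi}\otimes e_{w_i}.$$

Equation (10) holds because $H_p$ is additive, and the others hold by construction. This is a 0/1 solution with at most $1+4q^2(2q^2)^{\log_2n}\le s$ ones.

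**Proof of (ii).** Let $\xi$ have at most $L$ nonzero entries, and put $\eta=\|A\xi-e_0\|_1$. All norms below are $\ell_1$ norms.

Let $Z$ be the set of $v\in V$ for which some $\nu_\phi(g,v)$ is nonzero. Then $|Z|\le L$, and Lemma 4(ii) provides a set $W$ with $|W|\le L$. Put $W_I=W\cap\Omega_I$. For $S\subseteq U$ define

$$\operatorname{dist}(\nu_\phi,S)=\sum_{g\in\Sigma}\ \min_{\mu\in\mathbb R^S}\|\nu_\phi(g,\cdot)-R\mu\| .$$

*Step 1: shortening a list.* We claim that

$$\operatorname{dist}(\nu_\phi,S\cap W)\le5\operatorname{dist}(\nu_\phi,S)\qquad\text{whenever }|S|\le K.\tag{12}$$

Let $\nu=\nu_\phi(g,\cdot)$ and $\mu\in\mathbb R^S$. Split $\mu=\mu'+\mu''$, with $\mu'$ supported on $W$ and $\mu''$ off $W$. By Lemma 4(i), $\|R\mu''\|\ge\frac12\|\mu''\|$. By the choice of $W$, at most $\frac14\|\mu''\|$ of this norm lies on $Z\cup\Gamma(W)$. Outside that set, $R\mu-\nu$ agrees with $R\mu''$. Thus $\|\mu''\|\le4\|R\mu-\nu\|$, and so $\|R\mu'-\nu\|\le5\|R\mu-\nu\|$. This proves (12).

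*Step 2: induction on the tree.* We claim that every copy $\phi$ of a node $I$ of height $j$ satisfies

$$\operatorname{dist}(\nu_\phi,W_I)\le\eta_j:=5(200q)^j\eta.\tag{13}$$

For a leaf, this follows from (9) and (12).

Let $I$ be internal, and write $M=M_\phi$. By Lemma 4(i) there is a projection $P_\iota=RG_\iota$ of norm at most 2 from $\mathbb R^V$ onto $R(\mathbb R^{W_{I_\iota}})$. For any vector $\nu$, the norm $\|(I-P_\iota)\nu\|$ is at most three times the distance from $\nu$ to this subspace. We let $P_0$ and $P_1$ act on the first and second $V$-index of $M$, respectively.

Fix $p$. For $\zeta=(g,u)\in\Sigma^2$, put

$$D_\zeta=M\big(g,\cdot,(p,u)\big)-P_0M\big(g,\cdot,(p,u)\big)\in\mathbb R^V .$$

At most $L$ of these vectors are nonzero. By (11) and the induction hypothesis for $(\phi,0,p,r)$, for every $r$,

$$\sum_{g'\in\Sigma}\Big\|\sum_{\zeta:\,H_r(\zeta)=g'}D_\zeta\Big\|\le3(\eta_{j-1}+\eta)\le6\eta_{j-1}.$$

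The average of the left side over $r$ is $\sum_{v\in V}\|R\,(D_\zeta(v))_\zeta\|$. By Lemma 4(i), this is at least $\frac12\sum_\zeta\|D_\zeta\|$. Summing over $p$ gives $\|M-P_0M\|\le12q\eta_{j-1}$. The same bound holds for $P_1$, and therefore

$$\|M-P_0P_1M\|\le\|M-P_0M\|+2\|M-P_1M\|\le36q\eta_{j-1}.$$

The array $P_0P_1M$ is a linear combination of arrays $e_g\otimes\mathbf 1_{\Gamma(w_0)}\otimes\mathbf 1_{\Gamma(w_1)}$ with $w_\iota\in W_{I_\iota}$. The right side of (10) defines a linear map of norm at most one, which sends each such array to $e_g\otimes\mathbf 1_{\Gamma(w_0+w_1)}$. Hence

$$\operatorname{dist}(\nu_\phi,\,W_{I_0}+W_{I_1})\le36q\eta_{j-1}+\eta\le40q\eta_{j-1}.$$

This sumset lies in $\Omega_I$ and has at most $L^2=K$ elements. So (12) gives (13).

*Step 3: the root.* If the formula is unsatisfiable, then $0\notin W_I$ at the root $I$. By Lemma 4(i) applied to $W_I\cup\{0\}$, the vector $\mathbf 1_{\Gamma(0)}$ has distance at least $q/2\ge1$ from $R(\mathbb R^{W_I})$. Equations (8) and (13) then give $|\xi_*|\le\eta+\eta_{\log_2n}$. Since $|\xi_*-1|\le\eta$, for large $n$ we obtain

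$$1\le7(200q)^{\log_2n}\,\eta\le s\,\eta .\qquad∎$$
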